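# Valid Inequalities and Approximation Thresholds for the Switching Model of Crew-Limited Black Start Allocation

Claude

*Autonomous unpublished manuscript*

After a blackout, the grid is re-energized outward from black start units by crews that can close only a limited number of branches per time step. We ask how this limit affects the difficulty of allocating the units. We study the switching part of the model of Patsakis, Aravena, Rajan, and Oren, which rewards energized buses and branches and omits the power constraints and the generator reward. The limit destroys submodularity, and the greedy algorithm can end below 60% of the optimum. We show that averaging over slightly smaller crew sizes repairs it. When the cranking times of any two candidate units differ by at most their graph distance, this gives a deterministic $(1-1/e-\varepsilon)$-approximation, and no constant above $1-1/e$ is achievable unless P = NP. For arbitrary cranking times we obtain half of this ratio. We also introduce polynomially separable inequalities that bring the integrality gap of the switching model below 12. Without them, the gap on $n$ buses can be $\Omega(n/\log n)$ even if the island energization constraints are replaced by their convex hull in every period. Finally, adding the aggregate reactive power constraint makes approximation within a factor $n^{1-\varepsilon}$ NP-hard.

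*Subject classifications:* Energy, Integer Programming, Approximation Algorithms

## 1. Introduction

Recovery from a wide-area outage depends on two scarce resources. One is the set of black start units (BSUs), generators that can start without outside power. The other is the personnel who close the breakers. The BSUs determine how early each component could be reached, and the crews determine how many of the reachable components are actually energized. Black start allocation (BSA) chooses the BSUs in advance, under a budget.

Patsakis et al. (2020) formulate BSA as a time-indexed integer program that contains both resources. They strengthen its island energization (IE) constraints, which concern a single time step. Their crew constraint links consecutive steps, and they do not analyze it. Without this constraint, maximizing the cumulative number of energized buses and branches is a coverage problem. With it, the units interact in a new way: a unit that lets work begin early frees the crews later, and so raises the value of other units.

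Our question is whether this interaction makes the allocation harder. We answer it for the *switching model*, which keeps the budget, cranking, propagation, crew, and IE constraints and counts energized buses and branches. Some results assume that the cranking times of any two candidates differ by at most their distance, which holds in particular for equal cranking times.

1. **Under this assumption, the crew limit does not change the approximation threshold.** The threshold is $1-1/e$ for arbitrary costs, crew sizes, and horizons (Theorem 1 and Proposition 7). The ordinary greedy algorithm misses it. We attain it, up to any fixed $\varepsilon$, by partial enumeration and a greedy algorithm that treats the crew size as slightly uncertain.
2. **The crew limit yields a strong formulation.** A new family of inequalities gives a constant integrality gap for arbitrary cranking times. No family of single-period IE inequalities can do so (Propositions 3 and 4). Under the assumption, the new family is an exact formulation whose only integer variables are the allocation variables.

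The new inequalities remain valid for the full model. The approximation guarantees cannot extend to that model unless P = NP (Proposition 7).

## 2. Literature Review

### 2.1. Black Start Allocation and Restoration Scheduling

Integer programs for BSA appear in Qiu et al. (2016), Jiang et al. (2017), and Patsakis et al. (2018, 2020). For given BSUs, Chopra et al. (2022) prove that generator start-up sequencing is NP-hard and develop bounding methods. Tan et al. (2017) approximate multi-crew repair schedules in radial networks with a given source. We know of no earlier approximation guarantee or integrality gap bound for allocation under a per-step switching limit.

For a fixed allocation, the switching model is a unit-job scheduling problem. Polynomial algorithms are known for tree precedences (Hu 1961), for out-trees with release dates (Brucker et al. 2003), and for OR-precedences (Johannes 2005). Proposition 2 adapts Hu's level rule. Its additional content is that one schedule is optimal for buses and branches together, at every step.

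### 2.2. Coverage and Submodular Maximization

The ratio $1-1/e$ is attained for coverage and monotone submodular functions under a budget (Nemhauser et al. 1978, Khuller et al. 1999, Sviridenko 2004), and it is optimal (Feige 1998). We borrow the cost-benefit rule and partial enumeration from this literature, and pipage rounding from Ageev and Sviridenko (2004).

Our objective is a sum of minima of shifted coverage functions, whose number grows with the horizon. A minimum of many submodular functions is inapproximable in general (Krause et al. 2008). The ratio $1-1/e-\varepsilon$ is known for a fixed number of functions (Chekuri et al. 2010), and asymptotically for $o(k/\log^3k)$ functions when $k$ elements are chosen (Udwani 2018). In our result, neither the loss nor the exponent of the running time depends on the horizon.

Optimizing an auxiliary function in place of the objective goes back to non-oblivious search; see Filmus and Ward (2014). Rubinstein and Zhao (2021) perturb the budget of a submodular problem to go beyond worst-case bounds. We instead perturb a capacity inside a non-submodular objective and obtain a worst-case bound.

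## 3. Notation

The grid is a graph $(N,E)$ with generator set $G$. Generator $g$ is located at bus $i(g)$, has integer cranking time $\tau_g\ge1$, and costs $c_g>0$ to convert into a BSU. The budget is $B$, and the *candidates* are $G_0=\{g:c_g\le B\}$. Time steps are $0,\dots,T$, with $T$ given in unary. The crews can energize $K\ge1$ branches per step, where $K$ is an integer. We write $\alpha=1-1/e$ and $S+g=S\cup\{g\}$.

The *release times* of a bus and of a branch from a candidate $g$ are
$$r(g,i)=\tau_g+\operatorname{dist}(i(g),i),\qquad r(g,ij)=1+\min\{r(g,i),r(g,j)\},$$
where distance is measured in branches. For $S\subseteq G_0$ put $r(S,v)=\min_{g\in S}r(g,v)$. For $0\le s\le t\le T$ define
$$F_t(S)=\{i(g):g\in S,\ \tau_g\le t\},$$
$$C^N_{s,t}(S)=\{i\in N:r(S,i)\le s\}\cup F_t(S),\qquad C^E_{s,t}(S)=\{a\in E:r(S,a)\le s\}.$$
The symbol $V$ stands for either $N$ or $E$. Note that $C^V_{s,t}(S)=\bigcup_{g\in S}C^V_{s,t}(g)$.

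## 4. Black Start Allocation Model

The binary variable $x_g$ indicates that $g$ is a BSU, and is fixed to zero outside $G_0$. The binary variables $u_i^t$, $u_a^t$, and $u_g^t$ indicate that a bus is energized, a branch is energized, and a generator has been started. A generator is *operating* at step $t$ if $u_g^{t-\tau_g}=1$.

Let $H$ be the set of binary vectors of energized buses, energized branches, and operating generators that satisfy the IE constraints:

- both ends of an energized branch are energized;
- the bus of an operating generator is energized;
- every energized bus is connected to an operating generator through energized branches.

The switching model is
$$\text{maximize}\quad\sum_{t=0}^T\Big(\sum_{i\in N}u_i^t+\sum_{a\in E}u_a^t\Big)$$
subject to the following constraints, for all applicable indices:
$$\sum_g c_gx_g\le B,\tag{1a}$$
$$u_i^0=0,\qquad u_g^t=0\ \ (t<0),\qquad u_g^{t-1}\le u_g^t,\tag{1b}$$
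$$u_g^t-u_g^{t-\tau_g}\le u_{i(g)}^t+x_g,\tag{1c}$$
$$u_{ij}^t\le u_i^{t-1}+u_j^{t-1},\tag{1d}$$
$$\sum_{a\in E}(u_a^t-u_a^{t-1})^+\le K,\tag{1e}$$
$$\big((u_i^t)_i,(u_a^t)_a,(u_g^{t-\tau_g})_g\big)\in H.\tag{1f}$$

This is the model of Patsakis et al. (2020) with their constraints (1a)–(1l) and with generator weight $\lambda_G=0$. Their full model adds active and reactive power constraints. We write $\mathrm{val}(S)$ for the best objective value when the set of BSUs is $S$, and $\mathrm{OPT}$ for the optimum of (1).

Some of our statements use the following condition.

**ASSUMPTION 1.** *For all $g,g'\in G_0$, $\ |\tau_g-\tau_{g'}|\le\operatorname{dist}(i(g),i(g'))$.*

It says that no candidate can reach the bus of another before the latter would have finished cranking.

## 5. Reformulating the Crew Constraint

### 5.1. A Family of Valid Inequalities

An element energized at step $t$ was released by step $s$, was energized by a crew after step $s$, or is the bus of a BSU. This suggests defining
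$$Z^V_{s,t}(x)=\sum_{v\in V}\min\Big\{1,\sum_{g:\,v\in C^V_{s,t}(g)}x_g\Big\}$$
and imposing the *crew inequalities*
$$\sum_{v\in V}u_v^t\le Z^V_{s,t}(x)+K(t-s),\qquad V\in\{N,E\},\ \ 0\le s\le t\le T.\tag{2}$$

**PROPOSITION 1.** *In every feasible solution of (1) with BSU set $S$, an element $v$ energized at step $t$ has $r(S,v)\le t$, and (2) holds.*

Each inequality in (2) is equivalent to the linear inequalities
$$\sum_{v\in V}u_v^t\le|V\setminus W|+\sum_g|W\cap C^V_{s,t}(g)|\,x_g+K(t-s),\qquad W\subseteq V.$$
The most violated one takes $W$ to be the set of elements whose inner sum in $Z^V_{s,t}(x)$ is below 1. Separation is therefore polynomial.

### 5.2. Eliminating the Restoration Variables

For a real crew size $\kappa>0$ define
$$n_t^V(S,\kappa)=\min_{0\le s\le t}\big\{|C^V_{s,t}(S)|+\kappa(t-s)\big\},\qquad f_\kappa(S)=\sum_V\sum_{t=0}^Tn_t^V(S,\kappa),$$
and let $f=f_K$. The fractional counterparts are
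$$\hat n_t^V(x)=\min_{0\le s\le t}\big\{Z^V_{s,t}(x)+K(t-s)\big\},\qquad \hat f(x)=\sum_V\sum_{t=0}^T\hat n_t^V(x).$$
They agree with $n_t^V(S,K)$ and $f(S)$ when $x$ is the indicator vector of $S$. Proposition 1 gives $\mathrm{val}(S)\le f(S)$.

**PROPOSITION 2.** *For every $S\subseteq G_0$, one can construct in polynomial time a restoration with $n_t^E(S,K)$ energized branches at every step $t$. Under Assumption 1 it also has $n_t^N(S,K)$ energized buses at every step, so that $\mathrm{val}(S)=f(S)$.*

Under Assumption 1, problem (1) is thus equivalent to maximizing $\hat f(x)$ over binary $x$ subject to (1a). This is a mixed integer linear program of polynomial size with $|G_0|$ binary variables.

### 5.3. Formulation Strength

Let
$$\mathrm{LP}=\max\Big\{\hat f(x):x\in[0,1]^{G_0},\ \sum_gc_gx_g\le B\Big\}.$$
Any continuous relaxation of (1) that includes (1a) and (2) has value at most $\mathrm{LP}$. The next two statements compare this bound with the best that single-period IE inequalities can provide.

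**PROPOSITION 3.** *Relax all variables of (1) to $[0,1]$ and replace $H$ by $\operatorname{conv}(H)$. For every power of two $n\ge2$, there is an instance on an $n$-bus path, with unit costs and unit cranking times, on which this relaxation has value at least $\frac{n}{8\log_2n}\,\mathrm{OPT}$.*

This applies in particular to the Type I and Type II inequalities of Patsakis et al. (2020), which are valid for $H$.

**PROPOSITION 4.** *For arbitrary cranking times, $\mathrm{LP}\le(2+6/\alpha)\,\mathrm{OPT}<11.5\,\mathrm{OPT}$ whenever $\mathrm{OPT}>0$. For unit costs and an integer budget, the factor improves to $2+3/\alpha<6.75$.*

## 6. Approximating the Optimal Allocation

### 6.1. Failure of the Greedy Algorithm

**PROPOSITION 5.** *The function $f$ is not submodular. For each $n\ge2$, there is an instance with unit costs, unit cranking times, and $B=3n$ on which repeatedly adding the unit of largest gain in $f$ yields at most $\big(1-\tfrac23e^{-1/2}+o(1)\big)\mathrm{OPT}$ as $n\to\infty$. The constant is less than $0.596$.*

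In this instance, the greedy algorithm keeps the available work exactly equal to the crew capacity. Releasing work earlier then earns little, because the freed crews have nothing to do. Adding late work earns nothing, because no crew is free. Only the two together are valuable.

### 6.2. Averaging over the Crew Size

Such a balance is sensitive to the crew size. Fix a rational $0<\omega\le1/22$ and define
$$\Phi(S)=\frac1{\omega K}\int_{(1-\omega)K}^Kf_\kappa(S)\,d\kappa .$$
The function $\Phi$ is monotone and satisfies $\Phi\le f$. It can be computed exactly in polynomial time, because each $n_t^V(S,\cdot)$ is a minimum of $t+1$ linear functions. Our main technical result is that $\Phi$ nearly satisfies the inequality on which the analysis of the greedy algorithm rests.

**PROPOSITION 6.** *Let Assumption 1 hold. Let $S\subseteq G_0$, $x\in[0,1]^{G_0}$, and $U\ge\max\{1,f(S),\hat f(x)\}$. There is a vector $\nu\ge0$, vanishing outside the support of $x$, such that $\sum_g\nu_g\le6\omega^{-3}$ and*
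$$\sum_g(x_g+\nu_g)\big(\Phi(S+g)-\Phi(S)\big)\ \ge\ \hat f(x)-\Phi(S)-14\omega U.\tag{3}$$

For a monotone submodular function, the analogous inequality holds with $\nu=0$ and no error term. The extra weight needed here is independent of the grid, the horizon, and the crew size.

For an affordable set $P$, define the procedure $\mathrm{Greedy}(P)$ as follows.

1. Let $B'=B-c(P)$. Call a candidate *small* if its cost is at most $\omega^4B'$. Start from $S=P$.
2. Among small candidates outside $S$, select one that maximizes $(\Phi(S+g)-\Phi(S))/c_g$.
3. If there is none, or if adding it would exceed the budget, return $S$. Otherwise add it and repeat step 2.

**THEOREM 1.** *Let Assumption 1 hold.*

*(a) If $c_g\le\omega^4B$ for all candidates, then $\mathrm{Greedy}(\emptyset)$ returns a set $S$ with $\mathrm{val}(S)\ge\alpha(1-21\omega)\,\mathrm{LP}$.*

*(b) For arbitrary costs, the best output of $\mathrm{Greedy}(P)$ over all affordable $P$ with $|P|\le\omega^{-5}$ has value at least $\alpha(1-22\omega)\,\mathrm{OPT}$.*

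*In particular, for each fixed $\varepsilon>0$, problem (1) has a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation.*

With $k$ units of equal cost, part (a) gives the ratio $1-1/e-O(k^{-1/4})$ without enumeration. It also bounds the integrality gap of (2) by $e/(e-1)+O(k^{-1/4})$.

**COROLLARY 1.** *For arbitrary cranking times and each fixed $\varepsilon>0$, problem (1) has a deterministic polynomial-time $\frac12(1-1/e-\varepsilon)$-approximation.*

### 6.3. NP-hardness

The aggregate reactive power constraint of Patsakis et al. (2020) includes the special case
$$\sum_{a\in E}\beta_au_a^t\le\sum_{i\in N}\gamma_iu_i^t,\qquad 0\le t\le T,\tag{4}$$
where $\beta_a\ge0$ is line charging and $\gamma_i\ge0$ is absorption by shunt reactors.

**PROPOSITION 7.** *Fix $\varepsilon>0$. The following are NP-hard, even with unit costs and unit cranking times:*

*(a) approximating (1) within the ratio $1-1/e+\varepsilon$;*

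*(b) approximating (1), with (4) added, within a factor $|N|^{1-\varepsilon}$.*

Part (b) also applies to the full model: set $\lambda_G$ and all active power data to zero.

## 7. Conclusions and Future Research

In the switching model with Assumption 1, limited crews break submodularity but leave the approximation threshold at $1-1/e$. The formula behind this result also supplies inequalities with a constant integrality gap, for any cranking times.

Two questions remain open. Without Assumption 1, we locate the threshold only between $\alpha/2$ and $\alpha$. We also do not treat the generator reward, which gives buses unequal weights and leads to expanding search problems even for a fixed allocation (Hermans et al. 2019).

The constants in Theorem 1 are large, so its guarantee is a theoretical one. We have performed no computations. Testing (2) as cuts in the full model is a natural next step.

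## References

Ageev AA, Sviridenko MI (2004) Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combin. Optim.* 8:307–328.

Brucker P, Hurink J, Knust S (2003) A polynomial algorithm for $P\,|\,p_j=1,r_j,\text{outtree}\,|\sum C_j$. *Math. Methods Oper. Res.* 56:407–412.

Chekuri C, Vondrák J, Zenklusen R (2010) Dependent randomized rounding via exchange properties of combinatorial structures. *Proc. FOCS*.

Chopra S, Qiu F, Shim S (2022) Parallel power system restoration. arXiv:2204.01837.

Feige U (1998) A threshold of $\ln n$ for approximating set cover. *J. ACM* 45:634–652.

Filmus Y, Ward J (2014) Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43:514–542.

Hermans B, Leus R, Matuschke J (2019) Exact and approximation algorithms for the expanding search problem. arXiv:1911.08959.

Hu TC (1961) Parallel sequencing and assembly line problems. *Oper. Res.* 9:841–848.

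Jiang Y, Chen S, Liu CC, et al. (2017) Blackstart capability planning for power system restoration. *Internat. J. Electr. Power Energy Systems* 86:127–137.

Johannes B (2005) On the complexity of scheduling unit-time jobs with OR-precedence constraints. *Oper. Res. Lett.* 33:587–596.

Khuller S, Moss A, Naor J (1999) The budgeted maximum coverage problem. *Inform. Process. Lett.* 70:39–45.

Krause A, McMahan HB, Guestrin C, Gupta A (2008) Robust submodular observation selection. *J. Machine Learning Res.* 9:2761–2801.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions—I. *Math. Programming* 14:265–294.

Patsakis G, Aravena I, Rajan D, Oren S (2020) Formulations and valid inequalities for optimal black start allocation in power systems. Preprint.

Patsakis G, Rajan D, Aravena I, Rios J, Oren S (2018) Optimal black start allocation for power system restoration. *IEEE Trans. Power Systems* 33:6766–6776.

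Qiu F, Wang J, Chen C, Tong J (2016) Optimal black start resource allocation. *IEEE Trans. Power Systems* 31:2493–2494.

Rubinstein A, Zhao J (2021) Budget-smoothed analysis for submodular maximization. arXiv:2102.05782.

Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32:41–43.

Tan Y, Qiu F, Das AK, Kirschen DS, Arabshahi P, Wang J (2017) Scheduling post-disaster repairs in electricity distribution networks. arXiv:1702.08382.

Udwani R (2018) Multi-objective maximization of monotone submodular functions with cardinality constraint. *Proc. NeurIPS*. arXiv:1711.06428.

---

# Proofs of Statements

Whenever we construct a restoration for $S$, we start the units of $S$ at step 0 and start no other generator. We never de-energize anything, and we energize a bus as soon as it has an operating unit or an energized branch. For such a restoration, only (1d) and (1e) need to be checked.

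## EC.1. Proofs of Statements of Section 5

### EC.1.1. Proof of Proposition 1

Suppose bus $i$ is energized at step $t$ but not at step $t-1$. By (1f), it has an operating generator or an energized incident branch.

In the first case, the generator $g$ has $u_g^{t-1}=1$ and $\tau_g\le t$. If $x_g=0$, then (1c) or (1f) would force $u_i^{t-1}=1$. Hence $g\in S$ and $i\in F_t(S)$.

In the second case, the branch was not energized at step $t-1$, by (1f). Its other end was energized at that step, by (1d). So each newly energized branch accounts for at most one such bus.

The bound $r(S,v)\le t$ follows by induction on $t$, using (1d) for branches. By (1e), each step adds at most $K$ branches and at most $K$ buses outside $F_t(S)$. The elements energized at step $s$ lie in $C^V_{s,t}(S)$, and (2) follows. $\square$

### EC.1.2. Proof of Proposition 2

Write $r(v)=r(S,v)$ and ignore elements with $r(v)=\infty$. Call a bus $i$ a *root* if $r(i)=\tau_g$ for some $g\in S$ located at $i$. Every other bus $i$ has a neighbor $j$ with $r(j)=r(i)-1$. Fix one such branch $ij$ as the *feeder* of $i$. Its release time is $r(i)$, and distinct buses have distinct feeders.

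For each branch $a$, fix as its *tail* an end of smaller or equal release time. If the tail is a root, $a$ is *available* from step $r(a)$. Otherwise the *parent* of $a$ is the feeder of its tail, and $a$ is available once the parent has been energized at an earlier step. A parent has release time $r(a)-1$. The branches now form a forest in which only feeders have children.

Let $h'(a)$ be the number of branches in a longest descending chain starting at $a$. Let $h(a)$ be the same quantity for chains of feeders, with $h(a)=0$ if $a$ is not a feeder. At each step, energize the $K$ available branches with lexicographically largest $(h,h')$, or all available branches if there are fewer. This respects (1d) and (1e).

Since $h\le h'\le h+1$, the inequality $h(a)>h(b)$ implies $h'(a)\ge h'(b)$. The rule is therefore a greatest-height-first rule for the whole forest. Feeders take priority over other branches, so it is also such a rule for the subforest of feeders. The following claim applies to both forests.

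*Claim. If fewer than $K$ branches of the forest are energized at step $t$, then all its branches with release time at most $t$ are energized by step $t$.*

Suppose not. Take a counterexample $a_0$ whose ancestors $a_1,a_2,\dots$ are all energized by step $t$. The branch $a_0$ was not available at step $t$, so $a_1$ exists and was energized at step $t$. Let $j\ge1$ be maximal such that $a_1,\dots,a_j$ were energized at steps $t,\dots,t-j+1$.

Then $a_j$ was available at step $t-j$. Indeed, either its parent was energized before that step, or it has no parent and $r(a_j)=r(a_0)-j\le t-j$. Since $a_j$ was passed over, $K$ branches of height at least $j+1$ were energized at step $t-j$. They head $K$ disjoint chains of $j+1$ branches each. No such chain is finished by step $t-1$, so each contains an available branch at step $t$. This contradiction proves the claim.

Given $t$, let $s\le t$ be the last step at which fewer than $K$ branches were energized, allowing $s=0$. By the claim, $|C^E_{s,t}(S)|+K(t-s)$ branches are energized at step $t$. This is at least $n_t^E(S,K)$.

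Under Assumption 1, the roots are exactly the buses of $S$. Hence $C^N_{s,t}(S)$ is the disjoint union of $F_t(S)$ and the buses whose feeders are released by step $s$. Applying the claim to the feeders shows that the buses in $F_t(S)$, together with those whose feeders are energized by step $t$, number at least $n_t^N(S,K)$. Proposition 1 gives equality in both counts. $\square$

### EC.1.3. Proof of Proposition 3

Let $n=2^L$. Place one generator at each bus of the path, and take $B=1$, $K=n$, and $T=2L$. By Proposition 1, a single BSU energizes at most $2t-1$ buses and $2t-2$ branches at step $t\ge1$. Thus $\mathrm{OPT}\le2T^2=8L^2$.

Put $p_t=\min\{1,2^{t-1}/n\}$. Set $x_g=u_g^t=1/n$ for all $t\ge0$, $u_i^t=p_t$ for $t\ge1$, and $u_a^t=p_t$ for $t\ge2$. Set all other variables to zero. Constraints (1a)–(1e) hold; for (1d), use $p_t\le2p_{t-1}$.

At step 0 the vector in (1f) is zero. At step 1 it is the average of the $n$ points of $H$ consisting of one bus and its generator. For $t\ge2$, the vector with $n$ entries equal to $1/(np_t)$ lies in $[0,1]^n$ and has sum at least 1. It is therefore a convex combination of nonzero binary vectors. Use these as sets of operating generators with the whole path energized, and give the resulting combination weight $p_t$. Giving the zero vector weight $1-p_t$ shows that the vector in (1f) lies in $\operatorname{conv}(H)$.

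The whole path is energized during the last $L$ steps, so the objective is at least $nL$. $\square$

### EC.1.4. Proof of Proposition 4

Let $\sigma\in\{0,\dots,T\}$ be the largest step such that every affordable set releases at most $K(T-\sigma+1)$ branches by step $\sigma$. Step 0 has this property. Define
$$\Lambda=\sum_tK(t-\sigma)^+,\qquad\Gamma(S)=\sum_V\sum_t|C^V_{\min(t,\sigma),t}(S)|,\qquad\hat\Gamma(x)=\sum_V\sum_tZ^V_{\min(t,\sigma),t}(x).$$
Choosing $s=\min(t,\sigma)$ in $\hat n_t^V$ gives $\hat f(x)\le2\Lambda+\hat\Gamma(x)$.

*First, $\Lambda\le\mathrm{OPT}$.* If $\sigma<T$, some affordable $S$ releases more than $K(T-\sigma)$ branches by step $\sigma+1$. For $t>\sigma$, every term in the minimum defining $n_t^E(S,K)$ is then at least $K(t-\sigma)$. Apply Proposition 2.

*Second, $\Gamma(S)\le3\,\mathrm{val}(S)$ for every affordable $S$.* List the branches released by step $\sigma$ as $a_1,\dots,a_m$, in order of release time. Energize $a_j$ at step $r(S,a_j)+\lfloor(j-1)/K\rfloor\le T$. Both summands are nondecreasing in $j$. Hence at most $K$ branches share a step, and parents precede their children.

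Since $m\le K(T-\sigma+1)$, the total delay satisfies
$$\Delta=\sum_j\lfloor(j-1)/K\rfloor\le m(T-\sigma)/2.$$
The branches alone thus earn at least $m(T-\sigma+1)-\Delta\ge\Delta$, so $\Delta\le\mathrm{val}(S)$. Relative to $\Gamma(S)$, the branches lose $\Delta$. The buses lose at most $\Delta$, because a bus is delayed by no more than its feeder. Therefore $\Gamma(S)\le\mathrm{val}(S)+2\Delta\le3\,\mathrm{val}(S)$.

*Third, we round as in Ageev and Sviridenko (2004).* The function $\Gamma$ is a coverage function. Its multilinear extension is at least $\alpha\hat\Gamma$, because $1-\prod_g(1-x_g)\ge\alpha\min\{1,\sum_gx_g\}$. The extension is convex along any cost-preserving exchange of two coordinates. We can therefore move from $x$ to a point of the same cost, with at most one fractional coordinate $g$, without decreasing the extension.

Let $S$ be the set of coordinates equal to 1 at that point. If no coordinate is fractional, then $\alpha\hat\Gamma(x)\le\Gamma(S)\le3\,\mathrm{OPT}$. Otherwise
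$$\alpha\hat\Gamma(x)\le\Gamma(S+g)\le\Gamma(S)+\Gamma(\{g\})\le6\,\mathrm{OPT}.$$
For unit costs and an integer budget, $S+g$ is itself affordable, and 6 can be replaced by 3. Combining the three bounds proves the proposition. $\square$

## EC.2. Proofs of Statements of Section 6

### EC.2.1. Proof of Proposition 5

Take $T=4$ and $K=m$, where $m$ is large. A *block* of rational mass $w$ is a hub bus with $mw$ leaves. Each candidate has its own bus. It covers a block *early* or *late* if it is joined to the hub by a private path of length 1 or 2, respectively. The leaves and leaf branches are then released at step 3 or 4. Indirect routes release them after step $T$.

Let $b_3$ and $b_4$ be the masses that $S$ releases by steps 3 and 4. For fixed $n$ and $m\to\infty$,
$$\frac{f(S)}{2m}\ \to\ \psi(S)=\min\{1,b_3\}+\min\{2,\ 1+b_3,\ b_4\}.$$

Let $\delta_l=\frac1{4n-1}\big(1-\frac1{4n-1}\big)^{l-1}$ for $l=1,\dots,2n+1$. Take a family $X$ of blocks of total mass 1, formed as the product of three partitions:

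- $2n$ equal parts;
- $n-1$ equal parts;
- parts of masses $\delta_1,\dots,\delta_{2n+1}$ and a remainder.

Each cell of the product is a block whose mass is the product of the three masses. There are four kinds of candidates.

- $O_j$, for $j\le2n$, covers part $j$ of the first partition early.
- $O'_j$, for $j\le n$, covers a private block of mass $1/n$ late.
- $A_j$, for $j\le n-1$, covers part $j$ of the second partition late.
- $D_l$, for $l\le2n+1$, covers part $l$ of the third partition early and a private block of mass $\delta_l$ late.

The $3n$ units $O_j$ and $O'_j$ together have $\psi=3$.

As long as only units $A_j$ have been chosen, each remaining one gains $1/(n-1)$. A unit $O_j$ or $O'_j$ gains at most $1/n$. A unit $D_l$ gains at most $3/(4n-1)<1/(n-1)$. The greedy algorithm therefore first takes all the $A_j$.

Suppose it has next taken $D_1,\dots,D_{l-1}$, and let $b=\delta_1+\dots+\delta_{l-1}$. Then $b_3=b$ and $b_4=1+b$. Each $O'_j$ gains nothing, and each $O_j$ gains $(1-b)/(2n)$. The unit $D_l$ gains $2\delta_l=2(1-b)/(4n-1)$, which is strictly more than any other unit gains. So the algorithm takes all the $D_l$ and ends with
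$$\psi=1+2\Big(1-\big(1-\tfrac1{4n-1}\big)^{2n+1}\Big)\ \to\ 3-2e^{-1/2}.$$

The comparisons used are strict, so they also hold for $f$ when $m$ is large enough. Finally, $O'_1$ gains nothing after all the $A_j$, but gains $1/n$ once $O_1$ and $O_2$ are also present. Hence $f$ is not submodular. $\square$

### EC.2.2. Proof of Proposition 6

We treat $V=N$ and $V=E$ separately and drop the superscript. Let $\hat f^V$, $f_\kappa^V$, and $\Phi^V$ denote the contributions of $V$ to the three functions. We construct $\nu\ge0$, vanishing outside the support of $x$, with $\sum_g\nu_g\le3\omega^{-3}$ and
$$\sum_g(x_g+\nu_g)\big(\Phi^V(S+g)-\Phi^V(S)\big)\ge\hat f^V(x)-\Phi^V(S)-7\omega U.\tag{EC.1}$$
All marginal gains are nonnegative, so adding the two inequalities and the two vectors $\nu$ gives (3).

Candidates with $x_g=0$ are ignored below. For $V=E$, read $F_t(S)=\emptyset$ and omit all root pairs; Assumption 1 is then not used. Set
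$$M=\sqrt{2KU},\qquad\eta=\omega^2K,\qquad\mu=\omega^3M,\qquad D=\lfloor\mu/\eta\rfloor.$$
Then $M\ge\sqrt2$ and $DM\le2\omega U$.

We use one elementary fact. Let $0=z_0\le z_1\le\dots\le z_T$, let $0<\kappa\le K$, and put $q_t=\min_{s\le t}\{z_s+\kappa(t-s)\}$. Then $q_t=\min\{z_t,\,q_{t-1}+\kappa\}$, so $q_t\le z_t$ and $0\le q_t-q_{t-1}\le\kappa$. Summing $q_t^2-q_{t-1}^2\le2Kq_t$ shows that
$$\sum_tq_t\le U\quad\Longrightarrow\quad q_T\le M.\tag{EC.2}$$

**Step 1: The fractional allocation.** Call $(g,v)$ a *root pair* if $v=i(g)$. For each $v$, order the candidates by $r(g,v)$, with root pairs first. This is consistent by Assumption 1, which also gives all root pairs of $v$ the same release time. In this order, assign
$$y_{gv}=\min\Big\{x_g,\ 1-\sum_{g'\text{ before }g}y_{g'v}\Big\}.$$
For $s\le t$, the set $\{g:v\in C_{s,t}(g)\}$ is a prefix of the order. Consequently $Z_{s,t}(x)=\rho_t+z_s$. Here $\rho_t$ is the $y$-mass of root pairs released by step $t$, and $z_s$ is the $y$-mass of the other pairs released by step $s$. Thus
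$$\hat n_t(x)=\rho_t+q_t,\qquad q_t=\min_{s\le t}\{z_s+K(t-s)\}.$$
By (EC.2), $q_T\le M$. Put $q_t=0$ for $t<0$.

Now decrease $y$ on non-root pairs, latest release first, until their total mass is at most $M$. The non-root mass released by step $s$ becomes $\min\{M,z_s\}\ge q_s$. So the modified $y$ satisfies
$$y_{gv}\le x_g,\qquad\sum_gy_{gv}\le1,\qquad\sum_g\sum_{v\in C_{s,t}(g)}y_{gv}\ge\rho_t+q_s.\tag{EC.3}$$
Let $\theta_{gv}=y_{gv}/x_g\in[0,1]$.

**Step 2: The current allocation and the weights $\nu$.** List the elements released by $S$ by step $T$, other than the buses of $S$, as $v_1,v_2,\dots$ in order of release time. Let $b_s$ of them be released by step $s$. By Assumption 1, $C_{s,t}(S)$ is the disjoint union of $F_t(S)$ and $\{v_1,\dots,v_{b_s}\}$. Hence
$$n_t(S,\kappa)=|F_t(S)|+p_t(\kappa),\qquad p_t(\kappa)=\min_{s\le t}\{b_s+\kappa(t-s)\}.$$
For $\kappa\le K$ we have $\sum_tp_t(\kappa)\le U$, and therefore $p_t(\kappa)\le M$.

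Let $\ell_t(\kappa)=t-s$, where $s$ is the largest minimizer in $p_t(\kappa)$. This is the right derivative of the concave function $p_t$, so it is nonincreasing in $\kappa$. Also $\kappa\ell_t(\kappa)\le p_t(\kappa)$.

Let $Y$ consist of the first $\lceil M+\mu\rceil$ elements of the list, or of the whole list if it is shorter. Let $m_g$ be the sum of $\theta_{gv}$ over all $v$ such that $(g,v)$ is a non-root pair or $v\in Y$. Define $\nu_g=x_gm_g/\mu$. This depends on neither $t$ nor $\kappa$, and
$$\sum_g\nu_g\le\frac{M+|Y|}{\mu}\le\frac{2M+\mu+1}{\mu}\le3\omega^{-3}.$$

**Step 3: Locating the near-minimizers.** Fix $t$ and $\kappa\in[(1-\omega)K,K]$, and write $p=p_t(\kappa)$. Put
$$s^-=t-\ell_t(\kappa-\eta),\qquad s^+=t-\ell_t(\kappa+\eta),$$
$$s_1=\max\{0,s^--D\},\qquad s_2=\min\{t,s^++D\}.$$
For $s<s_1$, the minimality of $s^-$ at crew size $\kappa-\eta$ gives
$$b_s+\kappa(t-s)\ \ge\ b_{s^-}+\kappa(t-s^-)+\eta(s^--s)\ \ge\ p+\eta(D+1).$$
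For $s>s_2$, the minimality of $s^+$ at crew size $\kappa+\eta$ gives the same bound. Therefore
$$b_s+\kappa(t-s)\ge p+\mu\qquad\text{for }s\notin[s_1,s_2].\tag{EC.4}$$

**Step 4: The gain of one unit.** Let $\bar m=p-\kappa(t-s_2)$. Since $s_2\ge t-\ell_t(\kappa)$, we have $0\le\bar m\le M$. Define $\chi:V\to[0,1]$ to be 1 on $F_t(S)$, to be $\min\{1,(\bar m-j+1)^+\}$ at $v_j$, and to be 0 elsewhere. It vanishes outside $F_t(S)\cup Y$, and its total mass satisfies
$$\chi(V)\le n_t(S,\kappa)-\kappa(t-s_2).\tag{EC.5}$$
For a candidate $g$, put
$$w_g=\sum_{v\in C_{s_1,t}(g)}\theta_{gv}\,(1-\chi(v)).$$
Put $\varphi_g=\theta_{g,i(g)}$ if $V=N$, $\tau_g\le t$, and $i(g)\notin F_t(S)\cup Y$. Otherwise put $\varphi_g=0$. Comparing terms shows that $w_g\le m_g+\varphi_g$.

We bound each term in the minimum defining $n_t(S+g,\kappa)$. If $s\in[s_1,s_2]$, then
$$|C_{s,t}(S+g)|\ \ge\ \chi(C_{s,t}(S))+\sum_{v\in C_{s,t}(g)}(1-\chi(v))\ \ge\ |F_t(S)|+\min\{\bar m,b_s\}+w_g.$$
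Moreover, $\min\{\bar m,b_s\}+\kappa(t-s)\ge p$. So the term for $s$ is at least $n_t(S,\kappa)+w_g$.

If $s\notin[s_1,s_2]$, counting $F_t(S)$, the released elements of $Y$, and possibly $i(g)$ gives
$$|C_{s,t}(S+g)|\ \ge\ |F_t(S)|+\min\{b_s,|Y|\}+\varphi_g.$$
If $b_s\le|Y|$, use (EC.4). Otherwise $|Y|\ge M+\mu\ge p+\mu$. In both cases the term for $s$ is at least $n_t(S,\kappa)+\mu+\varphi_g$.

The gain $d_g=n_t(S+g,\kappa)-n_t(S,\kappa)$ is thus at least $\min\{w_g,\mu+\varphi_g\}$. Because $(1+m_g/\mu)(\mu+\varphi_g)\ge m_g+\varphi_g\ge w_g$, we conclude that
$$(x_g+\nu_g)\,d_g\ge x_gw_g.$$

**Step 5: Summing over units and time.** By (EC.3) and (EC.5),
$$\sum_g(x_g+\nu_g)d_g\ \ge\ \rho_t+q_{s_1}-\chi(V)\ \ge\ \rho_t+q_{s_1}-n_t(S,\kappa)+\kappa(t-s_2).$$
The increments of $q$ are at most $K$, so $q_{s_1}\ge q_{t-D}-K\ell_t(\kappa-\eta)$. Also $t-s_2\ge\ell_t(\kappa+\eta)-\min\{D,\ell_t(\kappa)\}$.

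Two error terms arise on summing over $t$. The first is
$$\sum_t(q_t-q_{t-D})\le Dq_T\le DM.$$
For the second, $\ell_t(\kappa)>0$ implies $p_t(\kappa)\ge p_{t-1}(\kappa)+\kappa$. There are at most $M/\kappa$ such steps, so
$$\sum_t\kappa\min\{D,\ell_t(\kappa)\}\le DM.$$
Writing $L(\kappa)=\sum_t\ell_t(\kappa)$ and using $2DM\le4\omega U$, we obtain
$$\sum_g(x_g+\nu_g)\big(f^V_\kappa(S+g)-f^V_\kappa(S)\big)\ \ge\ \hat f^V(x)-f^V_\kappa(S)-4\omega U-R(\kappa),\tag{EC.6}$$
where
$$R(\kappa)=K\big(L(\kappa-\eta)-L(\kappa+\eta)\big)+(K-\kappa)L(\kappa+\eta).$$

**Step 6: Averaging.** The function $L$ is nonnegative and nonincreasing. At every argument that occurs in $R$, it is at most
$$L_0=L\big((1-\omega-\omega^2)K\big)\le\frac{U}{(1-\omega-\omega^2)K}.$$
The integral of the difference telescopes:
$$\int_{(1-\omega)K}^K\big(L(\kappa-\eta)-L(\kappa+\eta)\big)\,d\kappa\ \le\ \int_{(1-\omega)K-\eta}^{(1-\omega)K+\eta}L(\kappa)\,d\kappa\ \le\ 2\eta L_0.$$
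The average of $R$ over $[(1-\omega)K,K]$ is therefore at most $2\omega KL_0+\frac12\omega KL_0\le3\omega U$. Averaging (EC.6) gives (EC.1). $\square$

### EC.2.3. Proof of Theorem 1

By Proposition 2, $\mathrm{val}=f\ge\Phi$. If $\mathrm{OPT}=0$, then every candidate has $\tau_g>T$ and $\mathrm{LP}=0$. We may thus assume $\mathrm{OPT}\ge1$.

Consider a run of $\mathrm{Greedy}(P)$. Suppose $x$ is supported on $P$ and the small candidates, and that $\sum_{g\notin P}c_gx_g\le B'$. Suppose also that $U\ge\max\{\mathrm{OPT},\hat f(x)\}$ and $A=\hat f(x)-14\omega U\ge0$. Apply Proposition 6 to any set $S$ visited by the run. Units in $S$ have zero gain, and
$$\sum_{g\notin P}c_g(x_g+\nu_g)\le B'+6\omega^{-3}\omega^4B'=(1+6\omega)B'.$$

If no small candidate remains outside $S$, then (3) gives $\Phi(S)\ge A$. Otherwise the selected unit $g$ gains at least
$$\frac{c_g\,(A-\Phi(S))}{(1+6\omega)B'}.$$
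If the run stops because a unit does not fit, it has added units of total cost more than $(1-\omega^4)B'$. In either case, its output satisfies
$$\Phi(S)\ \ge\ \Big(1-\exp\Big(-\frac{1-\omega^4}{1+6\omega}\Big)\Big)A\ \ge\ \alpha(1-7\omega)A.\tag{EC.7}$$
The last inequality uses $1-e^{-z}\ge\alpha z$ on $[0,1]$.

For (a), take $P=\emptyset$, let $x$ attain $\mathrm{LP}$, and take $U=\mathrm{LP}$. Then $A=(1-14\omega)\mathrm{LP}$, and (EC.7) gives the claim.

For (b), let $O$ be an optimal allocation, and consider the restoration of Proposition 2. Assign each root to one unit of $O$ located there. Assign each branch to the unit whose root is reached by following parents and then taking the tail. Assign every other bus to the same unit as its feeder.

The *share* of a unit is the reward of the elements assigned to it, where a non-root bus is counted from the step at which its feeder is energized. The shares sum to $\mathrm{OPT}$. For any $O'\subseteq O$, the branches assigned to $O'$ can be energized at the same steps by $O'$ alone. Hence $f(O')$ is at least the total share of $O'$.

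Let $P$ consist of the $\lfloor\omega^{-5}\rfloor$ units of largest share, or all of $O$ if there are fewer. Every other unit has share at most $\omega^5\mathrm{OPT}$. At most $\omega^{-4}$ units of $O\setminus P$ are not small. Deleting them leaves a set $O'$ with $f(O')\ge(1-\omega)\mathrm{OPT}$.

Apply (EC.7) with $x$ the indicator vector of $O'$ and $U=\mathrm{OPT}$. Then $A\ge(1-15\omega)\mathrm{OPT}$, which proves (b). For fixed $\omega$, there are polynomially many sets $P$. $\square$

### EC.2.4. Proof of Corollary 1

Let $J(S)=\sum_t|F_t(S)|$ and $f'=f_K^E+J$. Proposition 2 gives $f'\le\mathrm{val}$. Each bus of $C^N_{s,t}(S)\setminus F_t(S)$ has its own feeder in $C^E_{s,t}(S)$. Thus $n_t^N(S,K)\le|F_t(S)|+n_t^E(S,K)$, and $\mathrm{val}\le f\le2f'$.

Run the algorithm of Theorem 1(b) with $\Phi^E+J$ in place of $\Phi$, and compare its outputs by $f'$. Inequality (EC.1) for $V=E$ does not need Assumption 1. It uses only that $U$ is at least 1, $f_K^E(S)$, and $\hat f^E(x)$. Since $J$ is a coverage function,
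$$\sum_{g\in O'}\big(J(S+g)-J(S)\big)\ge J(O')-J(S).$$
Adding these inequalities gives the analogue of (3) for the indicator vector of $O'$, with $U$ equal to the optimum of $f'$.

Define shares as before for branches, and assign each bus counted by $J$ to its earliest unit. The proof of Theorem 1(b) now yields the ratio $\alpha(1-22\omega)$ for $f'$. This gives half of that ratio for $\mathrm{val}$. $\square$

### EC.2.5. Proof of Proposition 7

Given a set system, create a bus with a generator for each set and a bus for each element. Join them according to membership. Use unit costs, unit cranking times, $T=3$, and $K$ equal to the total number of branches. Let $Q$ be the number of buses and branches other than the leaves and leaf branches added below.

(a) Attach $m$ leaves to each element bus, and take $B=k$. Leaves and leaf branches can be energized only at step 3, and only for elements covered by the chosen sets. Thus $\mathrm{val}(S)$ differs by at most $3Q$ from $2m$ times the number of covered elements. Taking $m$ polynomially large preserves approximation ratios up to an arbitrarily small error. Approximating maximum $k$-coverage within $1-1/e+\varepsilon$ is NP-hard (Feige 1998).

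(b) Instead, add a separate component consisting of a generator bus $i_0$, a neighboring bus $i_1$, and $m$ leaves attached to $i_1$. Let $\gamma_i=1$ at the element buses, and let $\beta_{i_0i_1}$ be the number of elements. Set all other coefficients in (4) to zero, and take $B=k+1$.

By Proposition 1, a leaf or leaf branch can be energized only if the generator at $i_0$ is a BSU and $i_0i_1$ is energized at step 2. By (4), every element bus must then be energized at step 2. The remaining BSUs, at most $k$ in number, must therefore form a set cover. Conversely, a cover by at most $k$ sets allows all leaves to be energized at step 3.

The optimum is thus at least $2m$ if such a cover exists, and at most $3Q$ otherwise. For $m$ a sufficiently large polynomial in $Q$, the ratio of these values exceeds $|N|^{1-\varepsilon}$. The claim follows from the NP-hardness of set cover. $\square$
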